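# Worst-Case Optimal Many-Armed Gaussian Best Arm Identification with a Fixed Budget and a Fixed List of Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

This study considers fixed-budget *best arm identification* (BAI) with Gaussian outcomes and known, possibly unequal, variances. The final sample sizes must equal one of $M$ vectors listed before the experiment. Sampling may otherwise be fully adaptive. The generalized Neyman allocation of Kato (2023) corresponds to $M=1$. We normalize the budget that it needs for a given worst-case error exponent to $2$. With many arms, no strategy needs less than about $1$.

We determine how fast this limit can be approached. Let the budget tend to infinity first, and then let $M\to\infty$ while the total variance is at least $(\log M)^2$ times the largest variance. The optimal normalized budget is
$$1+\frac{\kappa+o(1)}{\log M}.$$
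Here $\kappa=\pi/4$ when the guarantee refers to a known lower bound on the gaps. When it must hold at every scale of the gaps, $\kappa=1$ if the gaps are equal, and $\kappa=4$ if they may differ by any fixed ratio greater than one. The lower bounds cover all sequential strategies with $M$ allocations, and three-stage strategies attain them.

## 1 Introduction

In fixed-budget BAI, a decision-maker divides $T$ observations among $K$ arms and then recommends the arm that appears to have the highest mean (Audibert et al., 2010). For Gaussian arms with known variances, Kato (2023) proposes the generalized Neyman allocation (GNA), followed by the empirical best arm (EBA) recommendation. This strategy fixes every sample size in advance, which is useful when a protocol must be approved or supplies prepared beforehand.

Adaptive designs can do better (Imbens et al., 2025), but they can end in many different allocations. We ask how far the GNA can be improved when the protocol lists only $M$ of them. With many arms, the available saving is a factor of two. We prove that coming within $1+\varepsilon$ of this limit requires $\exp((\kappa+o(1))/\varepsilon)$ allocations, and that this number suffices. The constant $\kappa$ depends on what is known about the gaps.

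## 2 Problem Setting

**Outcomes.** There are $K\ge3$ arms. Arm $a$ yields independent $\mathcal N(\mu_a,\sigma_a^2)$ outcomes, where $\sigma_a>0$ is known. The unknown vector $\mu$ has a unique best arm $a^*(\mu)$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest gaps between this arm and the others.

**Strategy.** A strategy $\pi$ chooses an arm in each of $T$ rounds and then recommends $\hat a_T$. It may use $T$, the variances, all past outcomes, and randomization.

**Definition 2.1 (Strategy with $M$ allocations).** The class $\Pi_M$ consists of the strategies such that, for each $T$, the final vector of sample counts always lies in a deterministic set of at most $M$ vectors.

**Probability of misidentification.** We evaluate the exponent
$$\mathcal E^\pi(\mu)=\liminf_{T\to\infty}-\frac1T\log \mathbb P_\mu\big(\hat a_T\ne a^*(\mu)\big).$$

**Available information.** Each of the following settings specifies a class $\mathcal P$ of mean vectors and a reference gap $\Delta$. The ratio $R$ is fixed.

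- **(I) Known gap.** For a known $\underline\Delta>0$ and $R\in[1,\infty]$, the class is $\underline\Delta\le\Delta_{\min}\le\Delta_{\max}\le R\underline\Delta$, and $\Delta=\underline\Delta$.
- **(II) Unknown equal gaps.** The class is $\Delta_{\max}=\Delta_{\min}$, and $\Delta=\Delta_{\min}$.
- **(III) Unknown unequal gaps.** For $R\in(1,\infty]$, the class is $\Delta_{\max}\le R\Delta_{\min}$, and $\Delta=\Delta_{\min}$.

Setting (I) is Kato's Gaussian bandit model. The other settings ask for a guarantee at every scale, as the GNA-EBA strategy provides. We set $\kappa=\pi/4$, $1$, and $4$ in (I), (II), and (III), respectively.

**Notation.** Let $S=\sum_a\sigma_a^2$, $\lambda_a=\sigma_a^2/S$, and $\bar\lambda=\max_a\lambda_a$. We regard $\lambda$ as a probability measure on the arms. With equal variances, $\bar\lambda=1/K$. We write $b=\log M$, using natural logarithms, and $\mathbf 1_i$ for the $i$th unit vector.

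**Definition 2.2 (Budget factor).** A strategy *attains the factor $B$* if
$$\mathcal E^\pi(\mu)\ge\frac{\Delta^2}{2BS}\qquad\text{for all }\mu\in\mathcal P.$$
Let $B_M$ be the infimum of the factors attained in $\Pi_M$.

The budget needed for a given small error probability is thus proportional to $B$.

*Table 1. Comparison of budget factors.*

| Result | Allocations | Budget factor | Conditions |
|---|---|---|---|
| Kato (2023) | $1$ | $2$ | $\bar\lambda\le1/2$ |
| From Imbens et al. (2025) | $\binom Km$ | at most $1+1/m+m/K$ | equal variances, $2\le m<K$ |
| Proposition 6.1 | $2$ | less than $2$ | $\bar\lambda\le1/2$ |
| Theorem 4.5 | $M\to\infty$ | $1+(\kappa+o(1))/\log M$, optimal | $\bar\lambda\le(\log M)^{-2}$ |

## 3 Open Questions about Limited Adaptivity

### 3.1 A Single Allocation

If $\bar\lambda\le1/2$, the GNA gives arm $a$ the fraction $\lambda_a$ of the budget. Its exponent is $\Delta_{\min}^2/(4S)$, so it attains $B=2$. Kato (2023) proves its worst-case optimality among consistent strategies whose expected allocation has the same limit on every instance. Degenne (2023) studies a related static benchmark.

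### 3.2 Elimination Strategies

Corollary 4.5 of Kato (2023) asserts optimality among all consistent strategies as well. That extension does not hold: for equal variances and $K\ge3$, Imbens et al. (2025) give elimination designs that beat uniform allocation on every instance. Optimizing their bound for a design that retains $m$ arms gives the second row of Table 1. These designs use at least $K$ allocations, and their analysis does not say how many are necessary.

### 3.3 Open Questions

These results suggest two questions.

**Open question 1.** What is the smallest budget factor attainable with $M$ allocations?

**Open question 2.** Do equal gaps remain the hardest case when more than one allocation is allowed?

## 4 Main Results: Lower and Upper Bounds with Matching Constants

In the limits below, $K$ and the variances may depend on $M$. The limit $T\to\infty$ has already been taken in the definition of $B_M$.

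### 4.1 Worst-Case Lower Bound

**Theorem 4.1 (Lower bound).** In each setting, if $M\to\infty$ and $\bar\lambda\log M\to0$, then
$$\liminf\,(B_M-1)\log M\ge\kappa .$$

The proof is in Section 5. It does not require consistency or restrict the number of stages.

### 4.2 The Cover-Screen-EBA Strategy

Assume that $b$ is large and $\bar\lambda\le b^{-2}$. Put
$$\beta=b-b^{9/10},\qquad h=\lfloor b^{1/5}\rfloor,\qquad J=\lceil b^2\rceil .$$
Divide the arms into $J$ groups by repeatedly adding an arm to the group of least $\lambda$-weight. Each group $g$ then has weight $\Lambda_g\le 1/J+\bar\lambda\le2/b^2$. Let $g(a)$ be the group of arm $a$, and let $W$ be a standard exponential variable.

The first lemma measures how much evidence against each arm is still missing after the first stage.

**Lemma 4.2 (Scores).** In each setting there is a family $\mathcal F$ of at most $h^2$ nondecreasing functions $f:[0,\infty)\to[-h,h]$, each satisfying $\mathbb Ef(W)\le\kappa+2/\sqrt h$, with the following property. To every $y\in\mathbb R^K$ we can assign

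- a function $f\in\mathcal F$,
- a set $H$ of at most $2b/h$ arms, and
- scores $t_a\ge0$ with $\sum_at_a\le\beta$,

such that every $\mu\in\mathcal P$ with best arm $i\notin H$ satisfies
$$\|y-\mu\|^2\ge\Delta^2\big(1-f(t_i)/\beta\big).$$

The second lemma covers all possible scores by a list whose length does not depend on $K$.

**Lemma 4.3 (Covering).** For each $f\in\mathcal F$ there is a list of at most $b^3e^\beta$ vectors $\xi\in[0,\infty)^J$ such that:

1. Every listed vector satisfies $\sum_g\Lambda_gf(\xi_g)\le\mathbb Ef(W)+6h/b$.
2. Every $t\in[0,\infty)^J$ with $\sum_gt_g\le\beta$ is coordinatewise at most some listed vector.

Both lemmas are proved in Appendix B.

For a factor $B$, let $\tau=(T-3K)/(BS)$. To give arm $a$ *precision* $p$ is to draw $\lceil p\sigma_a^2\tau\rceil$ fresh outcomes from it. Each stage below uses only its own sample means.

**Allocation rule.**

1. Give every arm precision $1-h/\beta$. Apply Lemma 4.2 to the sample means $y$. From the list for the resulting $f$, choose the first $\xi$ such that $\xi_g\ge\sum_{a\in g}t_a$ for all $g$.
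2. Give arm $a$ precision $p_a=\big(h+f(\xi_{g(a)})+2/h\big)/\beta$. Let $H'$ consist of the $9h^4$ arms with the largest sample means.
3. Give precision $2$ to every arm in each group that meets $H\cup H'$.

Unused rounds go to arm $1$ and are ignored.

**Recommendation rule.** Recommend the empirical best arm of stage 3.

### 4.3 Probability of Misidentification of the Strategy

**Theorem 4.4 (Upper bound).** There are absolute constants $C$ and $M_0$ such that the following holds in each setting. If $M\ge M_0$ and $\bar\lambda\le(\log M)^{-2}$, then the strategy with
$$B=1+\frac{\kappa}{\log M}+\frac{C}{(\log M)^{11/10}}$$
respects the budget, belongs to $\Pi_M$, and attains the factor $B$. It is also consistent at every $\mu$ with a unique best arm.

The proof is in Appendix C.

### 4.4 Worst-Case Asymptotic Optimality

**Theorem 4.5.** In each setting, if $M\to\infty$ and $\bar\lambda\le(\log M)^{-2}$, then
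$$B_M=1+\frac{\kappa+o(1)}{\log M}.$$
If $\varepsilon\to0$ and $\bar\lambda\le\varepsilon^2/25$, the least $M$ with $B_M\le1+\varepsilon$ is $\exp((\kappa+o(1))/\varepsilon)$.

*Proof.* Theorems 4.1 and 4.4 give the first claim. For the second, apply the first at $M=\lfloor\exp((\kappa\pm\eta)/\varepsilon)\rfloor$ for fixed $\eta\in(0,1/2)$, and use that $B_M$ is nonincreasing in $M$. ∎

### 4.5 Discussion

**Number of allocations.** Theorem 4.5 answers Open question 1 in the many-armed regime. Halving the excess $B_M-1$ requires roughly squaring the length of the list. Under our condition on $\bar\lambda$, neither the variance profile nor further stages change the constant.

**Equal and nearly equal gaps.** The answer to Open question 2 depends on the available information. With a known gap, $\kappa=\pi/4$ for every $R$, so equal gaps are hardest to this order. With an unknown gap, $\kappa$ jumps from $1$ to $4$ as soon as $R>1$. Allowing the gaps to differ by one percent therefore raises the required list length from $M$ to $M^{4+o(1)}$.

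## 5 Intuition behind the Lower Bound and the Proof of Theorem 4.1

Suppose that on the order of $b$ randomly chosen arms initially look better than the rest, by amounts of order $\Delta/b$. Ruling out each of them takes a relative increase of order $1/b$ in its sample size. A list of $e^b$ allocations is too short to locate all these arms precisely. Some allocation must therefore give the increase to a constant fraction of all arms. The constant $\kappa$ comes from optimizing the initial advantages.

The advantages must be temporary in the reference distribution. Otherwise, a strategy could gather evidence cheaply by sampling one leading arm very heavily.

### 5.1 Transportation Lemma

**Lemma 5.1.** Suppose that $\pi\in\Pi_M$ attains $B$. There are at most $M$ vectors $n\in[0,\infty)^K$, called *plans*, that satisfy $\sum_a\lambda_an_a=B$ and have the following property. For every $y\in\mathbb R^K$, there are a plan $n$ and an arm $\hat a$ such that every $\mu\in\mathcal P$ with $a^*(\mu)\ne\hat a$ satisfies
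$$\Delta^2\le\sum_a\Big[(n_a\wedge1)(y_a-\mu_a)^2+(n_a-1)_+\,\mu_a^2\Big].\tag{1}$$

*Proof.* Here let $\tau=T/(BS)$. Divide the $a$th coordinate of each listed count vector by $\sigma_a^2\tau$. Along a subsequence of budgets all these vectors converge, and their limits are the plans.

Given $y$, let $Q_T$ be the law of the experiment in which the first $\lfloor\sigma_a^2\tau\rfloor$ outcomes of arm $a$ have mean $y_a$ and all later outcomes have mean $0$. Some pair consisting of a list index and a recommendation has $Q_T$-probability at least $1/(MK)$. Call this event $A_T$. Along a further subsequence the pair is constant, which defines $n$ and $\hat a$.

Fix $\mu$, and let $I$ be the right side of (1). Then
$$\log\frac{dQ_T}{d\mathbb P_\mu}=\frac12\sum_{s=1}^Td_s^2+\sum_{s=1}^Td_s\zeta_s .$$
Here $d_s$ is the standardized difference between the two means in round $s$, which is bounded and predictable. Under $Q_T$, the variable $\zeta_s$ is conditionally standard normal.

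On $A_T$, the first term is $\tau I/2+o(T)$. By the Chernoff bound, the second exceeds $T^{2/3}$ with $Q_T$-probability at most $\exp(-\Omega(T^{1/3}))$. Hence $\mathbb P_\mu(A_T)\ge\exp(-\tau I/2-o(T))$. If $a^*(\mu)\neq\hat a$, then $A_T$ is an error event. Thus $\mathcal E^\pi(\mu)\le I/(2BS)$, which gives (1). ∎

Take $y\ge0$, $V=\|y\|^2$, and $\mu=\Delta\mathbf 1_i\in\mathcal P$ with $i\ne\hat a$. Then (1) implies
$$\Delta^2\le V+n_i\Delta^2-2(n_i\wedge1)\Delta y_i .$$
This first gives $n_i\wedge1\ge1-V/\Delta^2$. Substituting back gives
$$n_i\ge\big(1-V/\Delta^2\big)\big(1+2y_i/\Delta\big).\tag{2}$$

**Remark (Unrestricted strategies).** Any strategy has at most $(T+1)^K$ count vectors. For $y=0$, choose $A_T$ with $Q_T(A_T)\ge K^{-1}(T+1)^{-K}$ and then pass to a convergent subsequence. The same proof gives $n_i\ge1$ for all $i\ne\hat a$. Therefore no strategy attains a factor below $1-\bar\lambda$.

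### 5.2 Packing Lemma

Fix $L>0$ and let $k=\lfloor Lb\rfloor$. A *placement* is a tuple $(a_1,\dots,a_k)$ of distinct arms. It is *light* for a plan $n$ if
$$\sum_{j=1}^k\min\{(n_{a_j}-1)_+,1\}\le 2b/\sqrt{\log b}.$$
For $\gamma>0$ and $\delta\ge0$, define
$$\psi_\gamma(\delta)=\min_{0<G\le1}(\delta G-\gamma\log G)=\begin{cases}\delta,&\delta\le\gamma,\\ \gamma+\gamma\log(\delta/\gamma),&\delta>\gamma.\end{cases}$$

**Lemma 5.2.** Let $b\to\infty$ and $b\bar\lambda\to0$. Consider at most $e^b$ plans with $\lambda$-mean $B\le1+5/b$. Fix $q\ge0$ and a nonincreasing function $\varphi:(0,L]\to[0,\infty)$. Let $\ell=1-(q+\epsilon_b)/b$, where $0\le\epsilon_b\to0$. Suppose that every placement has a plan $n$ and an arm $\hat a$ such that:

- (a) $n_a\ge\ell$ for all $a\ne\hat a$.
- (b) If the placement is light for $n$, then $n_{a_j}\ge\ell+\varphi(j/b)/b$ whenever $a_j\ne\hat a$.

Then, for every $\gamma>0$,
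$$\liminf b(B-1)\ge\int_0^L\psi_\gamma(-\varphi'(s))\,ds-\gamma-q.\tag{3}$$

*Proof.* Discard the plans with two or more coordinates below $\ell$, since they never satisfy (a). For a remaining plan, put $X_a=(n_a-\ell)_+$. Then
$$\sum_a\lambda_aX_a\le B-\ell+\bar\lambda=O(1/b).\tag{4}$$

Draw $a_1,\dots,a_k$ independently from $\lambda$. They are distinct with probability at least $(1-k\bar\lambda)^k=e^{-o(b)}$.

By (4), the set $\{a:n_a>1+b^{-1/2}\}$ has weight $O(b^{-1/2})$. The probability that at least $b/\sqrt{\log b}$ draws fall in it is at most
$$2^k\,O(b^{-1/2})^{b/\sqrt{\log b}}=\exp\big(-\Omega(b\sqrt{\log b})\big).$$
Outside this event, the sum defining lightness is at most $b/\sqrt{\log b}+kb^{-1/2}\le2b/\sqrt{\log b}$. Now take a union bound over the plans. With probability at least $e^{-o(b)}$, the draws form a placement that is light for all remaining plans.

Put $x_j=\varphi(j/b)/b$. By (b) and the pigeonhole principle, some plan and some index $j_0$ satisfy
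$$\Pr\big(X_{a_j}\ge x_j\text{ for all }j\ne j_0\big)\ge e^{-b-o(b)}.$$
The left side equals $\prod_{j\ne j_0}G_j$, where $G_j=\lambda\{a:X_a\ge x_j\}$. Since $G_j$ is nondecreasing in $j$ and at most one, $\sum_{j=2}^{k-1}\log G_j\ge-b-o(b)$.

Let $\delta_j=b^2(x_j-x_{j+1})$. Integrating the tail of $X$ and using the definition of $\psi_\gamma$, we obtain
$$b\sum_a\lambda_aX_a\ge\frac1b\sum_{j=2}^{k-1}\delta_jG_j\ge\frac1b\sum_{j=2}^{k-1}\psi_\gamma(\delta_j)-\gamma-o(1).$$
Because $\varphi$ is monotone, $\delta_{\lfloor sb\rfloor}\to-\varphi'(s)$ for almost every $s$. The function $\psi_\gamma$ is continuous and nonnegative, so Fatou's lemma and (4) give (3). ∎

To prove Theorem 4.1, take any sequence of strategies attaining factors $B$. We may assume $B\le1+5/b$, because $\kappa<5$. For each placement we specify a vector $y$ that vanishes outside it, and take $n$ and $\hat a$ from Lemma 5.1. All error terms below are uniform in the placement and in $j$.

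### 5.3 Lower Bound with a Known Gap

Rescale the outcomes so that $\Delta=1$, which leaves $\lambda$ unchanged. Let $q=\gamma=\pi/4$ and $L=2$. Define the decreasing function $u:(0,2]\to[0,\infty)$ by
$$s=\frac2q\int_{u(s)}^\infty e^{-x^2/q}\,dx .$$
Changing variables gives
$$\int_0^2u(s)^2\,ds=\frac2q\int_0^\infty x^2e^{-x^2/q}\,dx=q.$$

Set $y_{a_j}=u(j/b)/b$. Then $V\le q/b$, and hence $y_i\le\sqrt{q/b}$ for every $i$. By (2), every $i\ne\hat a$ satisfies
$$n_i\ge1-q/b+2y_i-2(q/b)^{3/2}.$$
Thus (a) and (b) hold with $\varphi=2u$. Since $-\varphi'=qe^{u^2/q}$, we have $\psi_q(-\varphi')=q+u^2$. The right side of (3) is $3q-q-q=\pi/4$.

### 5.4 Lower Bound with Unknown Equal Gaps

Let $q=0$, $\gamma=L=1$, and $\varphi(s)=\log(1/s)$. Set $x_j=\varphi(j/b)/b$ and $y_{a_j}=\sqrt{x_j}$, so that $V\le1$.

In this setting the same plan satisfies (2) for every $\Delta>0$. Letting $\Delta\to\infty$ gives $n_i\ge1$ for all $i\ne\hat a$. If $a_j\ne\hat a$ and $x_j>0$, the choice $\Delta=x_j^{-1/2}$ gives
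$$n_{a_j}\ge(1-x_j)(1+2x_j)\ge1+x_j-2(\log b)^2/b^2 .$$
Thus (a) and (b) hold. The right side of (3) is $\int_0^1(1+\log(1/s))\,ds-1=1$.

### 5.5 Lower Bound with Unknown Unequal Gaps

Fix $\eta\in(0,1/2)$. Let $L=2/\eta$, and choose $\alpha$ with $(1+\eta)^{-\alpha}\le\eta$. Set
$$y_{a_j}=1-\big(j/(Lb)\big)^\alpha\in[0,1].$$
As in Section 5.4, $n_a\ge1$ for all $a\ne\hat a$.

Consider $i=a_j\ne\hat a$ with $j\le b/\eta$. Put
$$s=\max\{j/b,\eta\},\qquad s'=(1+\eta)s,\qquad D=(s'/L)^\alpha,\qquad z=1-D,\qquad A=s'bD .$$
Then $z\in[0,1]$, and $A/b$ is bounded above and below by positive constants depending only on $\eta$ and $\alpha$. The vector $v=(y-z)_+$ has at most $s'b$ nonzero coordinates, each at most $D$. Together with the choice of $\alpha$, this gives
$$\|v\|^2\le AD,\qquad v_i\ge(1-\eta)D.$$

Define an instance by $\mu_i=z+A$ and, for $a\ne i$,
$$\mu_a=\begin{cases}y_a\wedge z,&n_a\le2,\\0,&n_a>2.\end{cases}$$
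All its gaps lie in $[A,A+1]$. Since $R>1$ is fixed and $A\to\infty$, it belongs to $\mathcal P$ for large $b$.

The terms on the right side of (1) are bounded as follows.

- An arm outside the placement contributes zero.
- An arm $a\ne i$ in the placement contributes at most $v_a^2+\min\{(n_a-1)_+,1\}$.
- Arm $i$ contributes at most $(A-v_i)^2+(n_i-1)(A+1)^2$.

For a light placement, (1) therefore yields
$$(n_i-1)(A+1)^2\ge2Av_i-\|v\|^2-o(b)\ge(1-2\eta)AD-o(b).$$
With $\theta=(1-2\eta)/(1+\eta)$, this gives $n_i\ge1+\theta/(sb)-o(1/b)$. Hence (a) and (b) hold with $q=0$ and
$$\varphi(s)=\theta\Big(\frac1{\max\{s,\eta\}}-\eta\Big)_+ .$$
For $j>b/\eta$, condition (b) reduces to (a).

With $\gamma=4$, the right side of (3) is $\int_\eta^{1/\eta}\psi_4(\theta/s^2)\,ds-4$. As $\eta\downarrow0$, this increases to
$$\int_0^{1/2}\Big(4+8\log\frac1{2s}\Big)ds+\int_{1/2}^\infty\frac{ds}{s^2}-4=6+2-4=4.$$
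This completes the proof of Theorem 4.1. ∎

## 6 One and Two Allocations

Although the limit is approached slowly, a second allocation already helps. We use the following elementary inequality here and in the appendices.

Suppose that the mean of arm $i$ exceeds that of every arm in a set $U$ by at least $\Delta$, while $Z_i\le Z_a$ for all $a\in U$. For positive weights $p_a$ and $p_U=\sum_{a\in U}p_a$,
$$\sum_{a\in U\cup\{i\}}p_a(Z_a-\mu_a)^2\ge\min_x\big[p_ix^2+p_U(\Delta-x)_+^2\big]=\frac{\Delta^2}{1/p_i+1/p_U}.\tag{5}$$
Indeed, if $x=\mu_i-Z_i$, then $Z_a-\mu_a\ge\Delta-x$ for all $a\in U$.

**Proposition 6.1.** Let $K\ge3$ and $\bar\lambda\le1/2$. In each setting, $B_1=2$ and $B_2<2$. If some set of arms has $\lambda$-weight $1/4$, then $B_2\le15/8$.

*Proof.* The first claim is the static bound, which we include for completeness. The GNA-EBA strategy gives $B_1\le2$. For the converse, fix distinct arms $i,j$ and let the reference law have constant means $\Delta(\mathbf 1_i+\mathbf 1_j)/2$. One of the events $\{\hat a_T\ne i\}$ and $\{\hat a_T\ne j\}$ has probability at least $1/2$. Changing measure to $\Delta\mathbf 1_i$ or $\Delta\mathbf 1_j$, as in Lemma 5.1, shows that the single plan satisfies $n_i+n_j\ge4$. If its smallest coordinate is $2-x$ with $x>0$, all others are at least $2+x$. Since $\bar\lambda\le1/2$, we get $B\ge2$.

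For two allocations, fix a set $Y$ of weight $\rho$, a number $p\in[3/2,2)$, and $p'=p/(p-1)$. Give all arms precision $p$ and retain the two empirical leaders. If neither belongs to $Y$, raise all arms outside $Y$ to total precision $2$. Otherwise, raise all arms in $Y$ to total precision $p'$. Recommend the retained arm with the larger pooled mean.

An error requires one of two events. Either the best arm loses to two arms at precision $p$, or it loses a comparison at precisions $\{2,2\}$, $\{p,p'\}$, or $\{p',p'\}$. In each case the right side of (5) is at least $\Delta^2$. Represent each arm by a pre-drawn outcome sequence. These are then finitely many events about sample means at fixed counts, and the chi-squared tail bound gives each probability at most $\exp(-\tau\Delta^2/2+o(T))$.

The $\lambda$-weighted precisions of the two allocations are
$$2-\rho(2-p)\qquad\text{and}\qquad2-(2-p)(1-\rho p').$$
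Both are below $2$ when $p=5/3$ and $Y$ is an arm of least variance, since then $\rho\le1/3$. Both equal $15/8$ when $p=3/2$ and $\rho=1/4$. ∎

## 7 Conclusion

We determined how far the GNA can be improved with $M$ listed allocations, when $M$ is large and $\bar\lambda\le(\log M)^{-2}$. The excess budget decays as $\kappa/\log M$, where $\kappa$ is $\pi/4$, $1$, or $4$ according to the information about the gaps.

The matching strategy is an asymptotic construction. Its list comes from a probabilistic argument, and its error term decays slowly. Two problems remain open: the exact value of $B_M$ for small $M\ge2$, and the constants when only one interim analysis is allowed.

## Appendix A: Related Work

**Adaptive BAI.** The closest results are those of Kato (2023) and Imbens et al. (2025). Hassidim et al. (2020) show, in a many-armed PAC regime, that selecting a good arm costs asymptotically as much as estimating each mean separately. This parallels our limiting factor $1$. Komiyama et al. (2022) and Khair and Komiyama (2026) study minimax exponents normalized by instance difficulty. These works do not give lower bounds in terms of the number of allocations.

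**Limited adaptivity.** Choosing among finitely many contingency plans is called finite adaptability in robust optimization (Bertsimas and Caramanis, 2010). Luong et al. (2026) restrict the information carried by each observation, whereas our decision-maker sees all outcomes. The preprint arXiv:2612.34689 studies the feedback bits needed for bounded excess cost in sequential evaluation. Its lower bound also limits how many histories a single reply can serve. Definition 2.1 restricts realized counts, so even for $M=1$ it differs from Kato's condition on limiting expected counts.

**Techniques.** Lemma 5.1 uses the standard change of measure (Kaufmann et al., 2016). Reference means that vary during the experiment also appear in Komiyama et al. (2022). Equal-weight versions of (5) appear in Imbens et al. (2025) and Khair and Komiyama (2026). Lemmas 4.3 and 5.2 follow the covering and counting pattern of rate-distortion theory (Shannon, 1959). To our knowledge, the $1/\log M$ law, its three constants, and the matching constructions are new.

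## Appendix B: Proofs of Lemmas 4.2 and 4.3

### B.1 Proof of Lemma 4.2

**Setting (I).** Rescale so that $\Delta=1$. Choose $z$ such that $v=(y-z)_+$ has coordinate sum one. This is the usual projection of $y$ onto the simplex. Let $V=\|v\|^2$ and $w=\mathbf 1_i-v$. Then
$$\langle w,\mu\rangle=\sum_av_a(\mu_i-\mu_a)\ge1-v_i,\qquad\langle w,y\rangle=y_i-z-V\le v_i-V .$$
Hence $\langle w,\mu-y\rangle\ge1-2v_i+V=\|w\|^2$. The Cauchy–Schwarz inequality gives $\|y-\mu\|^2\ge1-(2v_i-V)$.

Set $t_a=\beta v_a^2/V$, $H=\{a:t_a>h\}$, and $r=\sqrt{\beta V}$. Then $\sum_at_a=\beta$, $|H|\le\beta/h$, and
$$\beta(2v_i-V)=2r\sqrt{t_i}-r^2 .$$
For $i\notin H$, this expression is at most $t_i\le h$, and it does not decrease when $r$ is replaced by $r\wedge\sqrt h$. Round $r\wedge\sqrt h$ down to a multiple $r'$ of $1/h$. The expression is then at most $f(t_i)$, where
$$f(t)=\min\big\{h,\;2r'\sqrt t-r'^2+2/\sqrt h\big\}.$$
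There are at most $h^{3/2}+1\le h^2$ such functions, and all take values in $[-h,h]$. Since $\mathbb E\sqrt W=\sqrt\pi/2$,
$$\mathbb Ef(W)\le r'\sqrt\pi-r'^2+2/\sqrt h\le\pi/4+2/\sqrt h .$$

**Setting (II).** Let $v$ be $y$ minus its coordinate average, and let $V=\|v\|^2$. Projecting $y-\mu$ onto the vectors with sum zero gives
$$\|y-\mu\|^2\ge V-2\Delta v_i+\Delta^2(1-1/K)\ge\Delta^2\big(1-1/K-v_i^2/V\big),$$
with the convention $0/0=0$. Set $t_a=\beta v_a^2/V$, $H=\{a:t_a>h-1\}$, and $f(t)=\min\{h,t+1/b\}$. Since $K\ge1/\bar\lambda\ge b^2$, we have $\beta/K\le1/b$, which proves the required inequality. Also $|H|\le2b/h$ and $\mathbb Ef(W)\le1+1/b$.

**Setting (III).** Rank the arms by decreasing $y$, breaking ties by index. Let $H$ contain the arms of rank at most $\beta/h$. If $i\notin H$ has rank $j$, then (5) gives $\|y-\mu\|^2\ge\Delta^2(1-1/j)$.

Give the arm of rank $j$ the score $2\big(\log(\beta/(2j))\big)_+$, and let $f(t)=\min\{h,2e^{t/2}\}$. Then $f(t_i)\ge\beta/j$ for $i\notin H$. Finally,
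$$\sum_at_a\le2\int_0^{\beta/2}\log\frac{\beta}{2x}\,dx=\beta,\qquad\mathbb Ef(W)\le2\,\mathbb Ee^{W/2}=4 .\qquad∎$$

### B.2 Proof of Lemma 4.3

Round each coordinate of $t$ up to a multiple of $1/J$. The rounded vector has sum at most $\beta+1\le b$. There are at most $(bJ+1)^J=\exp(O(b^2\log b))$ rounded vectors, and it suffices to cover them.

Fix a rounded $t$, and draw $\xi$ with independent standard exponential coordinates. Then $\Pr(\xi\ge t)\ge e^{-\beta-1}$. Conditionally on $\xi\ge t$, the coordinates remain independent. The conditional law of $\xi_g$ is within total variation distance $1-e^{-t_g}\le t_g$ of the law of $W$.

Therefore $\sum_g\Lambda_gf(\xi_g)$ has conditional mean at most
$$\mathbb Ef(W)+2h\sum_g\Lambda_gt_g\le\mathbb Ef(W)+4h/b,$$
and conditional variance at most $h^2\sum_g\Lambda_g^2\le2h^2/b^2$. By Chebyshev's inequality, property 1 holds with conditional probability at least $1/2$.

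Now draw $\lfloor b^3e^\beta\rfloor$ independent vectors and keep those with property 1. For large $b$, a given rounded $t$ remains uncovered with probability at most $e^{-b^3/6}$. A union bound shows that some realization covers every rounded vector. ∎

## Appendix C: Proof of Theorem 4.4

We may assume $T>3K$, since any fixed allocation can be used for smaller budgets.

**Number of allocations.** Stage 3 uses at most $m=2b/h+9h^4=O(b^{4/5})$ groups. The counts are determined by $f$, $\xi$, and these groups. For large $b$, the number of possibilities is at most
$$h^2\cdot b^3e^\beta\cdot(J+1)^m=\exp\big(\beta+O(b^{4/5}\log b)\big)\le e^b=M.$$

**Budget.** By Lemmas 4.2 and 4.3, the total $\lambda$-weighted precision is at most
$$1-\frac h\beta+\frac{h+\kappa+2/\sqrt h+6h/b+2/h}{\beta}+\frac{4m}{b^2}=1+\frac\kappa b+O(b^{-11/10}).$$
For a suitable $C$ this is at most $B$. Including rounding, the strategy uses at most $BS\tau+3K=T$ observations.

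**An error forces a large deviation.** For stage $j\in\{1,2,3\}$, let $\chi_j$ be the sum, over the sampled arms, of the precision times the squared error of the sample mean. Fix $\mu\in\mathcal P$ with best arm $i$. We claim that an error implies
$$\chi_1+\chi_2+\chi_3\ge\Delta^2.\tag{6}$$

If $i$ is sampled in stage 3 but is not recommended, then (5) gives $\chi_3\ge\Delta^2$.

Otherwise, $i\notin H\cup H'$. Put $F=f(\xi_{g(i)})$, so that $f(t_i)\le F$ and $|F|\le h$. Let $d=(h+F+1/h)/\beta$. By Lemma 4.2 and $h^3\le\beta$,
$$\chi_1\ge\Delta^2\Big(1-\frac h\beta\Big)\Big(1-\frac F\beta\Big)\ge\Delta^2\Big(1-\frac{h+F}\beta-\frac{h^2}{\beta^2}\Big)\ge\Delta^2(1-d).$$

Let $\epsilon=1/(h\beta)$. Every stage-2 precision is at least $\epsilon$, and $0<d<p_i=d+\epsilon\le3h/\beta$. It follows that
$$\frac1d-\frac1{p_i}=\frac{\epsilon}{dp_i}\ge\frac1{9h^4\epsilon}\ge\frac1{\sum_{a\in H'}p_a}.$$
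Applying (5) with $U=H'$ gives $\chi_2\ge\Delta^2d$. This proves (6).

**Probability of misidentification.** Conditionally on the earlier stages, $\tau\chi_j$ is bounded by a sum of at most $K$ independent squared standard normal variables. For $0<\theta<1/2$, iterated conditioning and Markov's inequality applied to (6) give
$$\mathbb P_\mu(\hat a_T\ne i)\le(1-2\theta)^{-3K/2}\exp(-\theta\tau\Delta^2).$$
Letting $T\to\infty$ and then $\theta\uparrow1/2$ proves $\mathcal E^\pi(\mu)\ge\Delta^2/(2BS)$.

**Consistency.** Let $\mu$ be any vector with a unique best arm. All stage-2 precisions are at least $\epsilon>0$, so that arm belongs to $H'$ with probability tending to one. It then wins stage 3 with probability tending to one. ∎
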